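\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\avg}{\frac1n\sum_{t=1}^n}

\title{\bf Online Minimax Learning for Doubly Robust Functionals without Independence, with Application to Proximal Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghassami et al.\ (2022) proved asymptotic linearity for a class of doubly robust functionals whose nuisance functions solve integral equations. Their theorem needs independent, identically distributed data and a rate condition involving the ill-posedness of the equations. We obtain the same expansion assuming only that the two equations hold conditionally on the past. The data need not be stationary or mixing, and the integral operator may react to earlier observations. We also replace the projected estimation rate in their condition by an online regret rate, which is $O(n^{-1/2})$ for every bounded kernel. Our estimator lets two online learners play against each other in one pass over the data. For H\"older classes, away from one boundary value of the smoothness, we determine exactly when root-$n$ estimation is possible in this model. In particular, one nuisance function must have smoothness above half its dimension, even without latent confounding. In proximal causal inference, the results allow the latent confounder to follow an arbitrary process.
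\end{abstract}

\emph{Keywords: Doubly Robust Functionals, Dependent Data, Online Learning, Proximal Causal Inference, Minimax Rates}

\section{INTRODUCTION}

Consider a parameter that is estimated through the moment function
\begin{equation}\label{eq:phi}
\phi(V;q,h)=q(V_q)h(V_h)g_1(V)+q(V_q)g_2(V)+h(V_h)g_3(V)+g_4(V).
\end{equation}
Here $V_q$ and $V_h$ are subvectors of $V$, the $g_i$ are known, and the true nuisance functions $h_0,q_0$ solve a pair of conditional moment equations. This class, due to Ghassami et al.\ (2022), contains the counterfactual mean in proximal causal inference and linear functionals of instrumental variable regressions.

Theorem 2 of that paper concerns i.i.d.\ data and consistent nuisance estimators with projected error rates $r_h$ and $r_q$. It states that the cross-fitted estimator is asymptotically linear if, up to exchanging $h$ and $q$,
\begin{equation}\label{eq:old}
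\varepsilon_h\,r_q=o(n^{-1/2}).
\end{equation}
Here $\varepsilon_h=\tau_h(r_h)$ bounds the error in $h_0$, and $\tau_h$ is a measure of ill-posedness. Two restrictions stand out. First, in a severely ill-posed problem $\varepsilon_h$ decays logarithmically, so \eqref{eq:old} fails whenever $r_q$ is polynomially slower than $n^{-1/2}$. Second, cross-fitting rests on independence. When a patient or a market is followed over time, the latent confounder drifts and responds to earlier treatments. An estimator that nearly solves the integral equation in one period need not do so in the next.

We address both restrictions. We revise the estimate of $q_0$ after each observation, guided by a second learner that searches for violations of its moment equation. With no assumption of independence, stationarity or mixing, this replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
R_h+\varepsilon_hR_q=o(n^{-1/2}),
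\end{equation}
where $R_h$ and $R_q$ are regret rates over neighborhoods of the preliminary estimators (Section \ref{sec:method}). We then describe the corresponding proximal model (Section \ref{sec:prox}). For kernel classes, \eqref{eq:new} holds however slowly the neighborhoods shrink, and their radii can be computed from the data (Section \ref{sec:kernel}). Finally, we prove lower bounds showing that the condition is sharp over H\"older classes (Section \ref{sec:lower}). All proofs are in the Supplementary Materials.

\section{RELATED WORK}

For i.i.d.\ data, Bennett et al.\ (2022, 2023) obtain asymptotic normality under source conditions and closedness of the critic classes, and Ghassami et al.\ (2025) debias the nuisance estimators under a source condition. The closest bound that is free of the operator is due to Kallus et al.\ (2021). It controls the estimation error for i.i.d.\ data by the complexities of two correctly specified classes. In \eqref{eq:new}, one complexity is multiplied by the error in the other nuisance function, which allows one class to be non-Donsker. Smucler et al.\ (2025) and Graham and Rotnitzky (2026) show that uniform inference breaks down without restrictions such as a bound on the solutions. We impose such bounds.

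Work on dependent data has used mixing together with rate conditions (Chen et al., 2023), parametric bridge functions (Qiu et al., 2024), or known assignment probabilities (Hadad et al., 2021). Our main theorem uses none of these.

Several ingredients are borrowed. Evaluating a moment function at estimates built from earlier observations follows Luedtke and van der Laan (2016). No-regret play in zero-sum games is analyzed by Freund and Schapire (1999), and Lewis and Syrgkanis (2018) use it to compute adversarial moment estimators. Balancing against the possible errors of a preliminary fit is the idea of Hirshberg and Wager (2021). Its sequential form is related to defensive forecasting (Vovk et al., 2005) and to the link between regret and martingale inequalities (Rakhlin and Sridharan, 2017).

Our lower bounds are centered at preliminary estimators, as in Balakrishnan et al.\ (2023), and use random perturbations on small cells, as in Robins et al.\ (2009). Lattimore (2023) and Lin et al.\ (2023) showed that adaptive covariates can make a single coefficient of a linear model hard to estimate. The design in Theorem \ref{thm:holder}$(ii)$ is in the same spirit.

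\section{PROPOSED METHOD}\label{sec:method}

We observe $V_1,\dots,V_n$, adapted to a filtration $(\F_t)_{t\ge0}$. The $\sigma$-field $\F_0$ contains any data used for preliminary estimation. All objects may depend on $n$, except the constant $b$ below. Write
\[
\rho(V;h)=h(V_h)g_1(V)+g_2(V),\qquad \chi(V;q)=q(V_q)g_1(V)+g_3(V).
\]

\begin{assumption}\label{as:model}
$(i)$ The functions $g_1,\dots,g_4,h_0,q_0$ are bounded by $b$.
$(ii)$ For every $t$,
\[
\E[\rho(V_t;h_0)\mid V_{q,t},\F_{t-1}]=0,\qquad \E[\chi(V_t;q_0)\mid V_{h,t},\F_{t-1}]=0 .
\]
\end{assumption}

The conditional law of $V_t$ is otherwise unrestricted. The parameter of interest is
\[
\bar\psi_n=\avg\psi_t,\qquad \psi_t=\E[h_0(V_{h,t})g_3(V_t)+g_4(V_t)\mid\F_{t-1}].
\]
The variables $D_t=\phi(V_t;q_0,h_0)-\psi_t$ are bounded martingale differences. For i.i.d.\ data, part $(ii)$ is the pair of integral equations of Ghassami et al.\ (2022), $\bar\psi_n$ is their parameter, and $D_t$ is their influence function.

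\subsection{Estimation Procedure}

\begin{definition}
A \emph{learner} is a measurable rule that maps pairs $(v_i,\ell_i)_{i<t}$, with $\ell_i\in\mathbb R$, to a function $f_t$. It has \emph{regret rate} $R$ against a function $f$ if, for every sequence of pairs,
\[
\avg \ell_t\{f_t(v_t)-f(v_t)\}\le R\Big(\avg\ell_t^2\Big)^{1/2}.
\]
\end{definition}

This is a deterministic property of an algorithm. Section \ref{sec:kernel} gives learners whose rate holds against every member of a class.

Let $\tilde h,\tilde q$ be preliminary estimators. We use two learners: an \emph{auditor}, which outputs functions $f_t$ of $V_h$, and a \emph{corrector}, which outputs functions $u_t$ of $V_q$. For $t=1,\dots,n$:
\begin{enumerate}
\item Obtain $f_t$ and $u_t$, and set $q_t=\tilde q+u_t$.
\item Read $V_t$. Give the auditor the pair $(V_{h,t},-\chi(V_t;q_t))$, and give the corrector the pair $(V_{q,t},g_1(V_t)f_t(V_{h,t}))$.
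\end{enumerate}
The auditor thus tries to increase $\sum_tf_t(V_{h,t})\chi(V_t;q_t)$, and the corrector tries to decrease it. The estimator is
\begin{equation}\label{eq:est}
\hat\psi=\avg\phi(V_t;q_t,\tilde h),
\end{equation}
and $\hat\sigma^2$ denotes the empirical variance of its summands.

\subsection{Asymptotic Analysis}

\begin{assumption}\label{as:learn}
The estimators $\tilde h,\tilde q$, the two learners and numbers $\varepsilon_h,\varepsilon_q,R_h,R_q$ are determined by $\F_0$. The following hold on an event $E_n\in\F_0$.

$(i)$ The auditor has regret rate $R_h$ against $\pm(h_0-\tilde h)$. The corrector has regret rate $R_q$ against $q_0-\tilde q$.

$(ii)$ The functions $\tilde h,\tilde q,f_t,u_t$ are bounded by $b$. Given $\F_{t-1}$, the second moments of $f_t(V_{h,t})$ and $(h_0-\tilde h)(V_{h,t})$ are at most $\varepsilon_h^2$. Those of $u_t(V_{q,t})$ and $(q_0-\tilde q)(V_{q,t})$ are at most $\varepsilon_q^2$.
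\end{assumption}

The moment bounds in $(ii)$ always follow from bounds in the supremum norm. Bounds in $L_2$ of a reference measure suffice when the conditional densities with respect to that measure are bounded. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:model} and \ref{as:learn} hold.

$(i)$ There is a constant $C$, depending only on $b$, such that for every $n$, on $E_n$,
\[
\E\Big[\Big(\hat\psi-\bar\psi_n-\avg D_t\Big)^2\,\Big|\,\F_0\Big]^{1/2}
\le C\Big(R_h+\varepsilon_hR_q+\frac{\varepsilon_h+\varepsilon_q}{\sqrt n}\Big).
\]

$(ii)$ If $\Pr(E_n)\to1$, $\varepsilon_h+\varepsilon_q=o_p(1)$ and $R_h+\varepsilon_hR_q=o_p(n^{-1/2})$, then
\begin{equation}\label{eq:AL}
\sqrt n(\hat\psi-\bar\psi_n)=\frac1{\sqrt n}\sum_{t=1}^nD_t+o_p(1).
\end{equation}

$(iii)$ If in addition $n^{-1}\sum_t\E[D_t^2\mid\F_{t-1}]$ converges in probability to a constant $\sigma^2>0$, then $\sqrt n(\hat\psi-\bar\psi_n)$ converges in distribution to $\mathcal N(0,\sigma^2)$, and
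\[
\hat\sigma^2=\sigma^2+\avg(\psi_t-\bar\psi_n)^2+o_p(1).
\]
The same statements hold for the estimator with the roles of $h$ and $q$ exchanged.
\end{theorem}

By \eqref{eq:AL}, $\hat\psi$ is equivalent to the infeasible average of $\phi(V_t;q_0,h_0)$. By $(iii)$, the Wald interval is asymptotically valid, and it is exact when $\psi_t$ is constant. Part $(i)$ can give a root-$n$ rate even when neither preliminary estimator is consistent.

For i.i.d.\ data, one can apply the theorem to each of a fixed number of folds, with $\F_0$ generated by the other folds, and average. This gives the conclusion of Theorem 2 of Ghassami et al.\ (2022) under \eqref{eq:new}. Unlike that theorem, ours needs specified classes for the learners to work with.

\begin{remark}\label{rem:same}
Suppose that $V_h=V_q$, $g_1\le0$ and $\|q_0-\tilde q\|_\infty\le\varepsilon_q\le b$. The first two conditions hold for the counterfactual mean without latent confounding. The corrector can then be replaced by $u_t=\varepsilon_q\operatorname{sign}(f_t)$. Indeed, $g_1f_t\{u_t-(q_0-\tilde q)\}\le0$ pointwise, so the proof of Theorem \ref{thm:main} applies with $R_q=0$.
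\end{remark}

\section{AVERAGE CAUSAL EFFECT WITH AN EVOLVING CONFOUNDER}\label{sec:prox}

In period $t$ we observe covariates $X_t$, proxies $Z_t$ and $W_t$, a binary treatment $A_t$ and a bounded outcome $Y_t=Y_t^{(A_t)}$. The confounder $U_t$ is latent. Fix an arm $a$ and set
\begin{equation}\label{eq:prox}
\begin{gathered}
V_h=(W,X),\qquad V_q=(Z,X),\\
g_1=-I(A=a),\qquad g_2=I(A=a)Y,\qquad g_3=1,\qquad g_4=0.
\end{gathered}
\end{equation}
Let $\G_{t-1}$ be generated by $(U_t,X_t)$ and all variables of earlier periods.

\begin{assumption}\label{as:prox}
Given $\G_{t-1}$, the pair $(Y_t^{(a)},W_t)$ is independent of $(A_t,Z_t)$. There are bounded functions $h_0,q_0$ such that, for all $t$,
\[
\E[Y_t^{(a)}-h_0(W_t,X_t)\mid\G_{t-1}]=0,\qquad \E[I(A_t=a)q_0(Z_t,X_t)\mid\G_{t-1}]=1.
\]
\end{assumption}

Suppose that the proxies, treatment and outcomes are generated from $(U_t,X_t)$ by the same mechanism in each period. Assumption \ref{as:prox} then consists of the usual proxy and latent bridge conditions on that mechanism (Kallus et al., 2021). It places no restriction on the process $(U_t,X_t)$, which may trend, jump, or depend on all past treatments and outcomes.

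\begin{proposition}\label{prop:prox}
Under Assumption \ref{as:prox}, Assumption \ref{as:model} holds for every filtration $\F_t\subseteq\G_t$ to which the observations are adapted. Moreover, $\bar\psi_n=n^{-1}\sum_t\E[Y_t^{(a)}\mid\F_{t-1}]$.
\end{proposition}

The difference between the two arms is the average causal effect over the observed periods.

\section{ONLINE KERNEL ESTIMATOR}\label{sec:kernel}

\subsection{Explicit Form of the Learners}

Let $\Phi$ map into a Hilbert space, with $\|\Phi(v)\|\le\kappa$. Let $\Theta$ be a closed convex set that contains $0$ and lies in the ball of radius $B$. Starting from $\theta_1=0$, put
\begin{equation}\label{eq:ogd}
f_t=\langle\theta_t,\Phi(\cdot)\rangle,\qquad
\theta_{t+1}=\operatorname{Proj}_\Theta\{\theta_t-\eta_t\ell_t\Phi(v_t)\},\qquad
\eta_t=\frac{B}{\kappa\sqrt{S_t}},
\end{equation}
where $S_t=\sum_{i\le t}\ell_i^2$. No update is made while $S_t=0$. The next bound is standard (Zinkevich, 2003; Streeter and McMahan, 2010).

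\begin{lemma}\label{lem:ogd}
The learner \eqref{eq:ogd} has regret rate $3B\kappa/\sqrt n+e$ against every function within supremum distance $e$ of some $\langle\theta,\Phi(\cdot)\rangle$ with $\theta\in\Theta$.
\end{lemma}

\subsection{Regret Rates for Local Classes}

\begin{lemma}\label{lem:local}
$(i)$ Let $K$ be a continuous kernel on a compact metric space, with $K(v,v)\le1$ and reproducing kernel Hilbert space norm $\|\cdot\|_K$. For the class $\{f:\|f\|_K\le B,\ \|f\|_\infty\le\varepsilon\}$ there is a learner with outputs in the class and regret rate $\omega(\varepsilon)/\sqrt n$. The function $\omega$ depends only on $K$ and $B$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

$(ii)$ Consider a symmetric subset of a ball of the H\"older space $C^s([0,1]^d)$ whose members have Lebesgue $L_2$ norm at most $\varepsilon\in(0,1]$. Put $\gamma=s/d$. There is a learner with regret rate
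\[
Cn^{-\gamma}\ \text{ if }\gamma<\tfrac12,\qquad
C\{n^{-\gamma}+\varepsilon^{1-1/(2\gamma)}n^{-1/2}\}\ \text{ if }\gamma>\tfrac12 .
\]
Its outputs have $L_2$ norm at most $\varepsilon$, and supremum norm at most $C$ times the largest supremum norm in the class.
\end{lemma}

Write $\gamma_h,\gamma_q$ for the two ratios of smoothness to dimension. If $\gamma_h>1/2$ and $\varepsilon_h\to0$, then \eqref{eq:new} reduces to $\varepsilon_hn^{-\min(\gamma_q,1/2)}=o(n^{-1/2})$. With the usual nonparametric rate $r_q=n^{-\gamma_q/(2\gamma_q+1)}$, condition \eqref{eq:old} is stronger by a power of $n$ for every $\gamma_q\ne1/2$.

\subsection{Removing the Ill-posedness Measure}

Let $K_h,K_q$ be kernels as in Lemma \ref{lem:local}$(i)$, and suppose that $\|h_0\|_{K_h},\|q_0\|_{K_q}\le B$ for a known $B$. Reserve $m=\lceil\sqrt n\rceil$ initial observations $V_{1-m},\dots,V_0$ that also satisfy Assumption \ref{as:model}. Define
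\[
\hat\sH=\Big\{h:\|h\|_{K_h}\le B,\ \Big\|\frac1m\sum_{t=1-m}^0\rho(V_t;h)K_q(V_{q,t},\cdot)\Big\|_{K_q}\le m^{-1/4}\Big\},
\]
and replace it by $\{0\}$ if it is empty. Let $\tilde h$ be its element of least norm and $\varepsilon_h$ its diameter in the supremum norm. Take the auditor from Lemma \ref{lem:local}$(i)$ with radii $2B$ and $\varepsilon_h$. Define $\hat\Q,\tilde q,\varepsilon_q$ and the corrector symmetrically.

\begin{corollary}\label{cor:kernel}
Expansion \eqref{eq:AL} holds whenever the observed diameters $\varepsilon_h,\varepsilon_q$ tend to zero in probability. This is the case if the data are stationary and ergodic, both kernel spaces are dense in the continuous functions, and $h_0,q_0$ are the only solutions of norm at most $B$ of the integral equations under the stationary law.
\end{corollary}

No source condition, closedness condition, mixing rate or rate of ill-posedness is involved.

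\section{LOWER BOUNDS}\label{sec:lower}

Consider \eqref{eq:prox} with $a=1$, $|Y|\le1$, no covariates and the natural filtration. Take $\tilde h=0$ and $\tilde q=2$. Given classes $\sH_n,\Q_n$, the model consists of all laws satisfying Assumption \ref{as:model}$(ii)$ with $h_0\in\sH_n$ and $q_0-2\in\Q_n$. Call an error $r$ \emph{unavoidable} if, for every estimator $T$, some law in the model has $\Pr(|T-\bar\psi_n|\ge r)\ge1/3$.

Say that a class \emph{interpolates $N$ points at height $e$} if it realizes every vector in $\{-e,e\}^N$ on some set of $N$ points. The first bound holds for arbitrary classes and accounts for the product in \eqref{eq:new}.

\begin{theorem}\label{thm:product}
Suppose that one of $\sH_n,\Q_n$ interpolates two points at height $\varepsilon\le1$, and the other interpolates $4n$ points at height $e\le1$. Then the error $\varepsilon e/16$ is unavoidable.
\end{theorem}

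Now let $\sH_n$ consist of the functions in the unit ball of $C^{s_h}([0,1]^{d_h})$ with supremum norm at most $\varepsilon_h$. Put $\gamma_h=s_h/d_h$, and assume that $n^{-\gamma_h/(2\gamma_h+1)}\le\varepsilon_h\le1$. The lower limit only excludes preliminary estimators that beat the minimax regression rate. Define $\Q_n,\gamma_q,\varepsilon_q$ in the same way.

\begin{theorem}\label{thm:holder}
Let $\gamma_h,\gamma_q\ne1/2$. There are constants $c,C>0$ such that the following hold for all large $n$.

$(i)$ If $\max(\gamma_h,\gamma_q)>1/2$, the minimax rate is
\[
r_n=n^{-1/2}+\varepsilon_hn^{-\gamma_q}+\varepsilon_qn^{-\gamma_h}.
\]
That is, $cr_n$ is unavoidable, while \eqref{eq:est} or its exchanged version has root mean squared error at most $Cr_n$ throughout the model.

$(ii)$ If $\max(\gamma_h,\gamma_q)<1/2$, the error
\[
c\,n^{-(\gamma_h+\gamma_q)/\{1+2\min(\gamma_h,\gamma_q)\}}
\]
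is unavoidable, and it is polynomially larger than $n^{-1/2}$. This holds even if $(W_t,Z_t)$ is a known function of the earlier observations and, when $d_h=d_q$, even if $W_t=Z_t$.

$(iii)$ Restrict the model to $W_t=Z_t$, and let $\gamma_h\ge\gamma_q$. If $\gamma_h>1/2$, the rate $n^{-1/2}$ is attained for all radii. If $\gamma_h<1/2$ and $\varepsilon_q=n^{-\gamma_q/(2\gamma_q+1)}$, the rate in $(ii)$ is attained.
\end{theorem}

Root-$n$ estimation is therefore possible if and only if
\[
\max(\gamma_h,\gamma_q)>\tfrac12\qquad\text{and}\qquad \varepsilon_hn^{-\gamma_q}+\varepsilon_qn^{-\gamma_h}=O(n^{-1/2}).
\]
If $O$ is replaced by $o$ and both radii vanish, Theorem \ref{thm:main} and Lemma \ref{lem:local} give asymptotic linearity.

Part $(ii)$ separates this model from the i.i.d.\ model. There, without latent confounding and under regularity conditions, higher-order influence functions attain the root-$n$ rate once $\gamma_h+\gamma_q>1/2$ (Liu et al., 2017). When both ratios are below $1/2$, no estimator retains that rate under adaptively chosen covariates.

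\section{CONCLUSION}

Asymptotic linearity of doubly robust estimators does not require independent data. It suffices that the two integral equations hold given the past, that the preliminary estimators are consistent, and that the regret condition \eqref{eq:new} holds. For kernel classes the last condition follows as soon as the radii vanish, and for H\"older classes it is sharp.

Some limits remain. The nuisance functions must be the same in every period, although they may depend on time or history through recorded covariates. The normal limit needs the average conditional variance to stabilize. Our lower bounds use dependence, so they make no claim about the i.i.d.\ submodel. We have not treated the boundary $\gamma=1/2$, nor found the exact rate for general operators when both ratios are below $1/2$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
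\item Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
\item Chen, X., Liao, Y., and Wang, W. (2023). Inference on time series nonparametric conditional moment restrictions using general sieves. Preprint.
\item Freund, Y. and Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29.
\item Ghassami, A., Robins, J. M., and Rotnitzky, A. (2025). Debiased ill-posed regression. arXiv:2505.20787.
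\item Ghassami, A., Ying, A., Shpitser, I., and Tchetgen Tchetgen, E. (2022). Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. \emph{AISTATS}. arXiv:2104.02929.
\item Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.
\item Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS}, 118.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49.
\item Kallus, N., Mao, X., Uehara, M., and Zhang, Z. (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, revised version.
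\item Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}.
\item Lewis, G. and Syrgkanis, V. (2018). Adversarial generalized method of moments. Preprint.
\item Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. \emph{NeurIPS}.
\item Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. Preprint.
\item Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44.
\item Qiu, H., Shi, X., Miao, W., Dobriban, E., and Tchetgen Tchetgen, E. (2024). Doubly robust proximal synthetic controls. \emph{Biometrics}, 80.
\item Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. \emph{COLT}.
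\item Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3.
\item Smucler, E., Robins, J. M., and Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv:2502.16673.
\item Streeter, M. and McMahan, H. B. (2010). Less regret via online conditioning. Preprint.
\item Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. \emph{AISTATS}.
\item Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.
\end{list}}

\newpage
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}
\appendix
\section{PROOFS}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on $E_n$, conditionally on $\F_0$. In a sum over $t$, every function is evaluated at $V_t$. Put $\delta=h_0-\tilde h$ and $u_0=q_0-\tilde q$. Since $\phi$ is affine in each nuisance function,
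\begin{equation}\label{eq:dec}
\phi(q_t,\tilde h)-\phi(q_0,h_0)=(u_t-u_0)\rho(h_0)-\delta\,\chi(q_t).
\end{equation}
Hence $\hat\psi-\bar\psi_n-n^{-1}\sum_tD_t=T_1-T_2$, where
\[
T_1=\avg(u_t-u_0)\rho(h_0),\qquad T_2=\avg\delta\,\chi(q_t).
\]

\noindent{\bf Analysis of $T_1$.}
The function $u_t-u_0$ is determined by $\F_{t-1}$ and is evaluated at $V_{q,t}$. By Assumption \ref{as:model}, the summands are martingale differences. Their second moments are at most $C\varepsilon_q^2$, so $\E[T_1^2]\le C\varepsilon_q^2/n$.

\medskip\noindent{\bf Analysis of $T_2$.}
We have $|\chi(q_t)|\le2b^2+b$. The auditor's regret bound, applied to both $\delta$ and $-\delta$, gives
\[
|T_2|\le\avg f_t\,\chi(q_t)+CR_h .
\]
Next, $\chi(q_t)=\chi(q_0)+g_1(u_t-u_0)$. The corrector's regret bound gives
\[
\avg g_1f_t\,(u_t-u_0)\le bR_q\Big(\avg f_t^2\Big)^{1/2}.
\]
Therefore, for every data sequence,
\begin{equation}\label{eq:path}
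|T_2|\le\Big|\avg f_t\,\chi(q_0)\Big|+bR_q\Big(\avg f_t^2\Big)^{1/2}+CR_h .
\end{equation}
By Assumption \ref{as:model}, the terms $f_t\chi(q_0)$ are martingale differences. Their second moments are at most $C\varepsilon_h^2$, and $\E[n^{-1}\sum_tf_t^2]\le\varepsilon_h^2$. Thus $\E[T_2^2]^{1/2}\le C(\varepsilon_h/\sqrt n+\varepsilon_hR_q+R_h)$, which proves $(i)$. Part $(ii)$ follows from the conditional Chebyshev inequality and bounded convergence.

\medskip\noindent{\bf Limit law and variance.}
The $D_t$ are uniformly bounded, so the conditional Lindeberg condition holds. A martingale array satisfying that condition, whose conditional variances sum to a constant in the limit, is asymptotically normal (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). This gives the limit law.

By \eqref{eq:dec}, the mean square of $\phi(q_t,\tilde h)-\phi(q_0,h_0)$ is at most $C(\varepsilon_h^2+\varepsilon_q^2)$. So $\hat\sigma^2$ differs by $o_p(1)$ from the empirical variance of $D_t+\psi_t$. The averages of $D_t$, $D_t\psi_t$ and $D_t^2-\E[D_t^2\mid\F_{t-1}]$ are $o_p(1)$, as each is an average of bounded martingale differences. Expanding the empirical variance completes the proof of $(iii)$.
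\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prox}]
By conditional independence,
\begin{align*}
\E[\rho(V_t;h_0)\mid A_t,Z_t,\G_{t-1}]&=I(A_t=a)\,\E[Y_t^{(a)}-h_0(W_t,X_t)\mid\G_{t-1}]=0,\\
\E[\chi(V_t;q_0)\mid W_t,\G_{t-1}]&=1-\E[I(A_t=a)q_0(Z_t,X_t)\mid\G_{t-1}]=0.
\end{align*}
The $\sigma$-field $\G_{t-1}$ contains $\F_{t-1}$ and determines $X_t$. Iterated expectations therefore give Assumption \ref{as:model}$(ii)$. They also give $\psi_t=\E[h_0(W_t,X_t)\mid\F_{t-1}]=\E[Y_t^{(a)}\mid\F_{t-1}]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ogd}]
Rounds with $S_t=0$ contribute nothing. In the other rounds, since projection is nonexpansive,
\[
\ell_t\langle\theta_t-\theta,\Phi(v_t)\rangle\le\frac{\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2}{2\eta_t}+\frac{\eta_t\kappa^2\ell_t^2}{2}.
\]
The steps are nonincreasing, $\|\theta_t-\theta\|\le2B$, and $\sum_t\ell_t^2/\sqrt{S_t}\le2\sqrt{S_n}$. The sum over $t$ is therefore at most $2B^2/\eta_n+B\kappa\sqrt{S_n}=3B\kappa\sqrt{S_n}$. The approximation error adds at most $e\sum_t|\ell_t|\le e\sqrt{nS_n}$.
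\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
$(i)$ Write $K_v=K(v,\cdot)$ and fix $\delta>0$. By compactness, there are finitely many points $v_i$ such that every $K_v$ is within $\delta$ of some $K_{v_i}$. Let $\Pi$ be the orthogonal projection onto the span of the $K_{v_i}$. Then $\|(I-\Pi)K_v\|_K\le\delta$. Also $\Pi f$ is a linear function of the values $f(v_i)$, so $\|\Pi f\|_K\le C_\delta\|f\|_\infty$. Put
\[
\Phi(v)=(\delta\,\Pi K_v,\ (I-\Pi)K_v),\qquad \theta(f)=(\delta^{-1}\Pi f,\ (I-\Pi)f).
\]
Then $\langle\theta(f),\Phi(v)\rangle=f(v)$ and $\|\Phi(v)\|\le\sqrt2\delta$. The image of the class under $\theta(\cdot)$ is closed and convex, with radius at most $C_\delta\varepsilon/\delta+B$. Lemma \ref{lem:ogd} gives the rate $3\sqrt2(C_\delta\varepsilon+\delta B)/\sqrt n$. Choose $\delta=\delta(\varepsilon)\to0$ slowly enough that $C_\delta\varepsilon\to0$. If $\varepsilon=0$, use the zero learner.

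$(ii)$ Let $\Pi_j$ be the $L_2$ projection onto piecewise polynomials of degree $\lfloor s\rfloor$ on the dyadic cubes of side $2^{-j}$, and let $\Pi_{-1}=0$. Rescaling an orthonormal polynomial basis to each cube gives a basis vector $p_j(v)$ with $\|p_j(v)\|^2\le C2^{jd}$. It also gives $\|\Pi_jf\|_\infty\le C\|f\|_\infty$. By Taylor's theorem, $\|f-\Pi_jf\|_\infty\le C2^{-js}$ on the class. Hence the coefficient vector $\beta_j(f)$ of $(\Pi_j-\Pi_{j-1})f$ has norm at most $a_j=C\min(\varepsilon,2^{-js})$.

Set $w_j^2=a_j2^{-jd/2}$, $\Phi=(w_jp_j)_{j\le J}$ and $\theta(f)=(\beta_j(f)/w_j)_{j\le J}$. Then $\langle\theta(f),\Phi\rangle=\Pi_Jf$. Both $\|\Phi\|^2$ and $\|\theta(f)\|^2$ are at most $C\sum_{j\le J}a_j2^{jd/2}$. Take $\Theta$ to be the closed convex hull of the $\theta(f)$. The outputs then obey the stated norm bounds, and the regret rate against $\Pi_Jf$ is
\begin{equation}\label{eq:levels}
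\frac C{\sqrt n}\sum_{j=0}^J\min(\varepsilon,2^{-js})\,2^{jd/2}.
\end{equation}
Against $f$ itself we add $C2^{-Js}$. The sum in \eqref{eq:levels} is at most $C2^{Jd(1/2-\gamma)}$ if $\gamma<1/2$, and at most $C\varepsilon^{1-1/(2\gamma)}$ if $\gamma>1/2$. Choosing $2^{Jd}\asymp n$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kernel}]
The elements $\rho(V_t;h_0)K_q(V_{q,t},\cdot)$ are bounded martingale differences in a Hilbert space. Their average has expected squared norm at most $C/m$, so $\Pr(h_0\notin\hat\sH)\le Cm^{-1/2}$. The same holds for $q_0$.

On the event $E_n=\{h_0\in\hat\sH,\ q_0\in\hat\Q\}$, Assumption \ref{as:learn} holds after enlarging $b$. By Lemma \ref{lem:local}$(i)$, both regret rates are $o_p(n^{-1/2})$ when the diameters vanish. Theorem \ref{thm:main} then gives \eqref{eq:AL}.

For the second claim, both kernel balls are compact in the supremum norm. The functions $u\,\rho(\cdot\,;h)$ with $\|u\|_{K_q}\le1$ and $\|h\|_{K_h}\le B$ are thus totally bounded in that norm, and the ergodic theorem holds uniformly over them. With
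\[
M(h)=\sup_{\|u\|_{K_q}\le1}|\E[u(V_q)\rho(V;h)]|,
\]
we obtain $\sup_{h\in\hat\sH}M(h)=o_p(1)$. The function $M$ is continuous on the ball. By density and uniqueness, it vanishes only at $h_0$. Compactness gives $\varepsilon_h=o_p(1)$, and the argument for $\varepsilon_q$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Densities, means and inner products refer to the uniform distributions on the two sets of interpolation points and on $y\in\{-1,1\}$.

\medskip\noindent{\bf Step 1: one period.}
Let $h,\mu$ be mean-zero functions of $w$, and let $u,\lambda$ be mean-zero functions of $z$. Assume that $|h|,|u|\le1$ and $|\mu|,|\lambda|\le1/2$. Put $\alpha=\langle\mu,h\rangle$ and $\beta=\langle\lambda,u\rangle$. Let $A$ be a fair coin, let $Y=0$ if $A=0$, and use the conditional densities
\begin{equation}\label{eq:dens}
\begin{aligned}
p(w,z,y\mid A=1)&=1+\mu(w)\lambda(z)+\alpha y\lambda(z),\\
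p(w,z\mid A=0)&=1+\beta\mu(w).
\end{aligned}
\end{equation}
Both are positive and integrate to one. Direct integration gives
\[
\E[Y\mid Z,A=1]=\alpha\lambda(Z)=\E[h(W)\mid Z,A=1],\qquad \E[A\{2+u(Z)\}\mid W]=1.
\]
Thus $h$ and $2+u$ solve the two equations, and $\E[h(W)]=\alpha\beta/2$.

This law also comes from a proximal causal model. Take $U\in\{-1,1\}$ with mean $0$ given $A=1$ and mean $\beta$ given $A=0$. Given $(U,A)$, draw $Z$ with density $1+AU\lambda(z)$. Independently, draw $(W,Y^{(1)})$ with density $1+U\mu(w)+\alpha Uy$, and set $Y^{(0)}=0$.

\medskip\noindent{\bf Step 2: the process.}
Suppose first that $\Q_n$ interpolates $4n$ points, and group them into $2n$ pairs. For $\omega\in\{-1,1\}^{2n}$, choose $u\in\Q_n$ with values $(e\omega_j,-e\omega_j)$ on pair $j$. For $\xi\in\{-1,1\}$, choose $h\in\sH_n$ with values $(\xi\varepsilon,-\xi\varepsilon)$ on its two points, and let $\mu=(1/2,-1/2)$.

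At time $t$, call a pair \emph{fresh} if it contains none of $Z_1,\dots,Z_{t-1}$. Let $N_t>n$ be the number of fresh pairs. Set $\lambda_t=nu/(2eN_t)$ on the fresh pairs and $\lambda_t=0$ elsewhere. Draw $V_t$ from \eqref{eq:dens} with $\lambda=\lambda_t$.

Then $|\lambda_t|\le1/2$, $\alpha=\xi\varepsilon/2$ and $\beta=e/4$ in every period. By Step 1, the process belongs to the model, and $\bar\psi_n=\xi\varepsilon e/16$.

\medskip\noindent{\bf Step 3: the mixtures coincide.}
Fix a data sequence and write its density as a product of $n$ conditional densities. Each factor involves at most one sign $\omega_j$ and is affine in it. Each sign occurs in at most one factor, namely that of the first visit to its pair. Averaging over uniformly distributed $\omega$ therefore replaces every $\lambda_t$ by zero.

The resulting law is i.i.d., with densities $1$ and $1+(e/4)\mu(w)$ in the two arms. It does not depend on $\xi$. Under one of the two mixtures, any estimator thus errs by at least $\varepsilon e/16$ with probability at least $1/2$. The same holds under some component of that mixture.

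If instead $\sH_n$ interpolates $4n$ points, exchange $(h,\mu,W)$ and $(u,\lambda,Z)$ in Step 2, keeping \eqref{eq:dens} as it is. Now $\alpha=e/4$ and $\beta=\xi\varepsilon/2$. Averaging replaces $\mu_t$ by zero and leaves the densities $1+(e/4)y\lambda(z)$ and $1$. These again do not depend on $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
{\bf Part $(i)$.}
If $\gamma_h>1/2$, Lemma \ref{lem:local}$(ii)$ gives $R_h\le Cn^{-1/2}$ and $R_q\le C(n^{-\gamma_q}+n^{-1/2})$, with outputs bounded by $C\varepsilon_h$ and $C\varepsilon_q$. The upper bound follows from Theorem \ref{thm:main}$(i)$ and $\E[(n^{-1}\sum_tD_t)^2]\le C/n$. If $\gamma_q>1/2$, use the exchanged estimator.

Sums of disjoint smooth bumps show that $\sH_n$ interpolates two points at height $c\varepsilon_h$ and $4n$ points at height $cn^{-\gamma_h}$. Here we use $n^{-\gamma_h}\le\varepsilon_h$. The analogous statement holds for $\Q_n$. By Theorem \ref{thm:product}, the errors $c\varepsilon_hn^{-\gamma_q}$ and $c\varepsilon_qn^{-\gamma_h}$ are unavoidable.

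For the remaining term, take i.i.d.\ data with $W,Z$ constant, $A$ a fair coin, and an independent $Y\in\{-1,1\}$ with mean $h_0=\pm c/\sqrt n$. Both laws have $q_0=2$. Their Kullback--Leibler divergence is at most $Cc^2$. By Pinsker's inequality, $c/\sqrt n$ is unavoidable for small $c$.

\medskip\noindent{\bf Part $(ii)$.}
The design will always sample at a zero of the posterior mean of a random perturbation. Put
\[
\gamma=\min(\gamma_h,\gamma_q),\qquad k=\lceil n^{1/(1+2\gamma)}\rceil,\qquad a_h=c_0k^{-\gamma_h},\qquad a_q=c_0k^{-\gamma_q},
\]
where $c_0\le1/8$ is a small constant.

\emph{Step 1: the nuisance functions.}
In dimension $d$, let $x(\theta)=(\frac14+\frac\theta{4\pi},\frac12,\dots,\frac12)$ for $\theta\in[0,2\pi]$. Choose a smooth function $\zeta$ with values in $[0,1]$ and compact support in $(0,1)^d$ that equals one on this segment. For an angle $\omega$, define
\[
B_\omega(x)=\zeta(x)\cos\{4\pi(x_1-\tfrac14)-\omega\},\qquad\text{so that}\qquad B_\omega(x(\theta))=\cos(\theta-\omega).
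\]
In each of the two domains, choose $k$ cubes of side $1/\lceil k^{1/d}\rceil$ with disjoint interiors. Place a rescaled copy of $B_{\omega_j}$ on cube $j$, and call the two sums $F_h$ and $F_q$. Define
\[
h_0=\frac{a_hF_h}{1+a_qF_h},\qquad q_0=\frac2{1+a_qF_q}.
\]
Derivatives of $h_0$ of order $i$ are bounded by $C_ia_hk^{i/d_h}$, so its H\"older norm is at most $Cc_0$. Also $\|h_0\|_\infty\le2a_h\le\varepsilon_h$, because $k\ge n^{1/(1+2\gamma_h)}$. The same reasoning applies to $q_0-2$. For small $c_0$, these functions lie in $\sH_n$ and $\Q_n$ for all angles.

\emph{Step 2: the process.}
Give the $\omega_j$ independent uniform priors, and visit the cubes cyclically. When cube $j$ is visited at time $t$, let $W_t$ and $Z_t$ be the images of $x(\theta_t)$ in the two cubes with index $j$. With $c_t=\cos(\theta_t-\omega_j)$, draw
\[
\Pr(A_t=1,Y_t=y)=\frac{1+a_qc_t+ya_hc_t}4\quad(y=\pm1),\qquad \Pr(A_t=0,Y_t=0)=\frac{1-a_qc_t}2.
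\]
Define $\theta_t$ recursively as the smallest angle for which $(\cos\theta_t,\sin\theta_t)$ is orthogonal to the posterior mean of $(\cos\omega_j,\sin\omega_j)$, given the earlier observations in cube $j$. This is a fixed function of those observations. Under the prior, different cubes are independent. If $d_h=d_q$, we use the same cubes in both domains, so that $W_t=Z_t$.

For fixed angles, the conditional means of $A_t$ and $A_tY_t$ are $1/q_0(Z_t)$ and $h_0(W_t)/q_0(Z_t)$. The process therefore belongs to the model, with $\psi_t=a_hc_t/(1+a_qc_t)$.

\emph{Step 3: the mixture is a null law.}
Under the prior, $\E[c_t\mid V_1,\dots,V_{t-1}]=0$ by the choice of $\theta_t$. The probabilities in Step 2 are affine in $c_t$. So the marginal law of the data is exactly the law $P_0$ that uses the same design rule and draws $(A_t,Y_t)$ with probabilities $\frac14,\frac14,\frac12$. This law belongs to the model, with $h_0=0$, $q_0=2$ and $\bar\psi_n=0$.

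\emph{Step 4: the targets are separated.}
Each cube is visited at most $2n/k$ times. Given $\omega_j$ and the past, one observation has $\chi^2$-divergence $c_t^2(a_q^2+a_h^2/2)$ from its law under $P_0$.

Compare the joint law of $\omega_j$ and the data in cube $j$ with the product of its marginals. By the chain rule, the Kullback--Leibler divergence is at most
\[
(2n/k)(a_h^2+a_q^2)\le4c_0^2\,nk^{-1-2\gamma}\le4c_0^2 .
\]
The total variation distance is thus at most $1/4$. Under the product law, $\omega_j$ is independent of $\theta_t$ and $\E[c_t^2]=1/2$. Under the joint law, therefore, $\E[c_t^2]\ge1/4$. It follows that
\[
\E[\psi_t]=a_h\E[c_t]-a_ha_q\,\E\Big[\frac{c_t^2}{1+a_qc_t}\Big]\le-\frac{a_ha_q}8 .
\]
Each cube contributes at most $4a_h/k$ in absolute value to $\bar\psi_n$. By independence, $\operatorname{var}(\bar\psi_n)\le16a_h^2/k$. Since $\gamma_q<1/2$, we have $ka_q^2\to\infty$. Chebyshev's inequality now gives $\bar\psi_n\le-a_ha_q/16$ with probability tending to one under the mixture.

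The data have the same law under $P_0$ and under the mixture. Under one of them, any estimator errs by at least $a_ha_q/32$ with probability at least $1/2-o(1)$. This is the stated bound. Its exponent $(\gamma_h+\gamma_q)/(1+2\gamma)$ is below $1/2$ because $\max(\gamma_h,\gamma_q)<1/2$.

\medskip\noindent{\bf Part $(iii)$.}
Use the corrector of Remark \ref{rem:same}. If $\gamma_h>1/2$, Theorem \ref{thm:main}$(i)$ with $R_q=0$ gives the rate $n^{-1/2}$.

If $\gamma_h<1/2$, use the auditor from the proof of Lemma \ref{lem:local}$(ii)$ with $2^{Jd_h}\asymp k$, where $k$ is as above. In $T_2$, split $\delta$ into $\Pi_J\delta$ and $\delta-\Pi_J\delta$. By \eqref{eq:path} and \eqref{eq:levels}, the first part has root mean square at most $Ck^{1/2-\gamma_h}/\sqrt n$. The second part equals
\[
\avg(\delta-\Pi_J\delta)\chi(q_0)+\avg(\delta-\Pi_J\delta)\,g_1\,(u_t-u_0).
\]
The first sum is an average of bounded martingale differences, and the second is at most $Ck^{-\gamma_h}\varepsilon_q$ in absolute value. Finally, $\sqrt{k/n}\asymp\varepsilon_q\asymp k^{-\gamma_q}$. The total root mean squared error is therefore at most $Ck^{-\gamma_h-\gamma_q}$, which is the rate in $(ii)$.
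\end{proof}

\end{document}
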